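\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\E}{E}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\Ot}{\tilde{O}}

\title{Fully Dynamic Chamfer Distance in Any Metric with\\ Polylogarithmically Many Nearest Neighbor Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maintenance of the Chamfer distance $\CH(A,B)=\sum_{a\in A}\min_{b\in B}\dist(a,b)$ while points are inserted into and deleted from $A$ and $B$. Goranci, Jiang, Kiss, Szilagyi and Yang reduced this problem, for the $\ell_1$ and $\ell_2$ norms and polynomial aspect ratio, to dynamic approximate nearest neighbor search. If a nearest neighbor operation takes time $\tau$, their algorithm spends $\Ot(\tau\epsilon^{-2})$ time on each estimate. We give a reduction that works in every metric space, has no dependence on the aspect ratio, and keeps the estimate up to date with polylogarithmically many nearest neighbor operations per update, independently of $\epsilon$. Its worst-case update time is $\Ot(\tau+T\epsilon^{-2})$, where $T$ is the time to evaluate one distance, and queries take constant time. We prove that this is optimal for black-box reductions up to polylogarithmic factors. The method also handles squared distances, and a variant works against an adaptive adversary.
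\end{abstract}

\section{Introduction}

Let $A$ and $B$ be sets of at most $n$ points in a metric space. The Chamfer distance from $A$ to $B$ is
\[
\CH(A,B)=\sum_{a\in A}\dist(a,B),\qquad\text{where }\dist(a,B)=\min_{b\in B}\dist(a,b).
\]
It is a standard way to compare point clouds and sets of embeddings, and both it and its squared version serve as loss functions in learning. In the fully dynamic setting, each \emph{update} inserts a point into one of the two sets or deletes one. A single update to $B$ can change every term of the sum.

Goranci, Jiang, Kiss, Szilagyi and Yang~\cite{GJKSY} gave the first dynamic algorithm for this problem, by a reduction to a dynamic nearest neighbor (NN) oracle. Their main theorem concerns points in $(\mathbb{R}^d,\ell_1)$ with polynomial aspect ratio, and extends to $\ell_2$ through an embedding. Given a $(1+\alpha/4)$-approximate oracle with time $\tau$ per operation, it provides a $(1+\alpha+\epsilon)$-approximation with update time $\Ot(\tau)$ and query time $\Ot((d+\tau)\epsilon^{-2}\max\{1,\alpha^2\})$. To our knowledge these are the best known bounds.

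Some use of nearest neighbor search is unavoidable, since for $|A|=1$ the Chamfer distance is a nearest neighbor distance. However, the reduction of~\cite{GJKSY} also needs a randomly shifted quadtree, which ties it to the geometry of the space, and it makes at least $\epsilon^{-2}$ oracle calls for each estimate. This leads to the following question: \emph{Is an NN oracle alone enough to maintain the Chamfer distance, and how often must it be called?} We show that it is enough, and that polylogarithmically many calls per update suffice.

\begin{theorem}\label{thm:main}
Let $A,B$ be dynamic sets of at most $n$ points in an arbitrary metric space in which a distance can be evaluated in time $T$. Let $\epsilon\in(0,1)$ and $\alpha\ge0$, and suppose that there is a $(1+\alpha/4)$-approximate NN oracle with time $\tau\ge T$. Then a $(1+\alpha+\epsilon)$-approximation to $\CH(A,B)$ can be maintained, with high probability, with either of the following worst-case guarantees:
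\begin{enumerate}
\item[(a)] update time $\Ot(\tau+T\epsilon^{-2})$ and query time $O(1)$;
\item[(b)] update time $\Ot(\tau)$ and query time $\Ot(\tau\epsilon^{-2})$.
\end{enumerate}
The notation $\Ot$ hides only factors polylogarithmic in $n$.
\end{theorem}

Part (b) extends the theorem of~\cite{GJKSY} to all metrics and all aspect ratios, and drops the factor $\alpha^2$. Part (a) replaces the product $\tau\epsilon^{-2}$ by a sum. Thus, whenever $\tau\ge T\epsilon^{-2}$, keeping the whole Chamfer distance up to date costs the same as one nearest neighbor operation, up to polylogarithmic factors. For example, in fixed dimension $d\ge2$, the oracle of~\cite{AMNSW} used in~\cite{GJKSY} has $\tau=\Ot(\epsilon^{-d})$. With this oracle, the time for an update followed by a $(1+\epsilon)$-approximate answer falls from $\Ot(\epsilon^{-d-2})$ to $\Ot(\epsilon^{-d})$. Theorem~\ref{thm:precise} gives precise bounds and also covers squared distances, which~\cite{GJKSY} does not treat.

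Appendix~\ref{app:lower} shows that a black-box reduction needs both terms of (a), even with an exact oracle and amortization. Appendix~\ref{app:adaptive} shows that, given a deterministic oracle, the time bounds of~\cite{GJKSY} can be attained in every metric against an adversary who chooses updates after seeing earlier answers.

Our polylogarithmic factors are larger than those of~\cite{GJKSY}. We also use several instances of the oracle, and need it to return a point rather than only a distance. For randomized oracles, part (a) requires a property that classical locality-sensitive hashing has (Remark~\ref{rem:oracle}).

\subsection{Technical Contribution}

We maintain a weighted subset of $A$ of size $\Ot(\epsilon^{-2})$ whose Chamfer distance to $B$ is close to that of $A$. A set that works for \emph{all} $B$ cannot be this small. Ours only has to work for the current $B$ and the next few updates.

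The basic step shrinks a weighted set of size $N$ by a constant factor, in a way that stays accurate for $k=N/\mathrm{polylog}\,n$ updates. We link every point to its nearest neighbor among $B$ and the \emph{earlier points of the same weight}, and discard the $N/4$ most expensive links. The key observation is that every remaining link costs only an $O(1/N)$ fraction of the Chamfer distance, at every time during the next $k$ updates. Indeed, if a newly inserted point of $B$ is close to many points of equal weight, then all but the first of them already have a close earlier point. The cheap links let us form pairs of points whose contributions are nearly equal. From each pair we keep one point at random and double its weight. This causes a relative error of $\Ot(N^{-1/2})$.

We stack $O(\log n)$ such steps and rebuild the smaller ones more often. The errors form a geometric series. A deletion only undoes the pairs that depend on the deleted point, so the number of changes grows additively from level to level.

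It remains to know the nearest neighbors of the $m=\Ot(\epsilon^{-2})$ surviving points without making $m$ oracle calls after a deletion from $B$. Whenever the oracle returns a point, we move that point out of the oracle and into a small buffer. Different survivors then depend on different points of $B$, so a deletion forces at most one new oracle query.

\subsection{Related Work}

For static inputs, Bakshi et al.~\cite{BIJSW} gave a near-linear time $(1+\epsilon)$-approximation in $\ell_1$ and $\ell_2$ by importance sampling, and~\cite{GJKSY} builds on their framework. Feng and Indyk~\cite{FI} improved the running time in $\ell_1$. Feng and Woodruff~\cite{FW} treat $\ell_p$ for $1<p\le2$. They also allow coordinate updates in a stream, at the end of which they run a static algorithm.

The Chamfer distance is the $k$-median cost of $A$ with centers $B$. Dynamic coresets for clustering~\cite{HK} have size at least the number of centers, which here can be $n$. Layers that are rebuilt at different rates appear in dynamic clustering~\cite{BCLP}.

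Several of our ingredients have earlier sources. Halving a set by randomly coloring a matching comes from discrepancy theory~\cite{MWW}, and Phillips~\cite{Phillips} applied it to matchings of nearby points. Charging a point to an earlier point of its cluster is in the spirit of Meyerson~\cite{Meyerson}. Removing each answer from a nearest neighbor structure before the next query is an idea from Eppstein's closest pair structure~\cite{Eppstein}. Background rebuilding is due to Overmars and van Leeuwen~\cite{OvL}, and the estimator in Appendix~\ref{app:adaptive} is Huber's~\cite{Huber}.

\section{Preliminaries}

\begin{definition}[Chamfer distance]
For $z\in[1,2]$, let $\CH^z(A,B)=\sum_{a\in A}\dist(a,B)^z$, so that $\CH=\CH^1$. A number $\tilde\mu$ is a $\rho$-approximation to $\mu$ if $\tilde\mu\le\mu\le\rho\tilde\mu$.
\end{definition}

Both sets start empty, and $A_t,B_t$ denote them after $t$ updates. Every insertion creates a point with a new identifier. Distances to deleted points can still be evaluated, and arithmetic on distances takes unit time. We only discuss answers at times when $B_t\neq\emptyset$.

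Except in Appendix~\ref{app:adaptive}, the input is a sequence of $\mathrm{poly}(n)$ operations fixed in advance. ``With high probability'' means with probability at least $1-n^{-C}$, for any desired constant $C$. Throughout, $\ell=\Theta(\log n)$ has a sufficiently large constant factor.

\begin{definition}[NN oracle]
A $c$-approximate NN oracle with time $\tau$ stores a set $Z$ of at most $n$ points. In worst-case time $\tau$ it can create an empty instance, insert a point, delete a point, or answer a query. On query $x$ it returns $y\in Z$ with $\dist(x,y)\le c\dist(x,Z)$, or reports that $Z$ is empty.
\end{definition}

We may assume that queries leave the oracle unchanged, since their writes can be undone.

\begin{remark}[Randomized oracles]\label{rem:oracle}
The analysis assumes that all oracle answers are correct. For a Monte Carlo oracle, apply it to the execution in which wrong answers are replaced by correct ones, and add the probability that the oracle ever errs.

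For part (b), correctness with high probability on fixed operation sequences is enough. Each temporary instance below receives a sequence determined before its creation. The main instance stores $B_t$, so a union bound over all times and all input points covers its queries.

In part (a), some instances store a subset of $B_t$ that depends on their earlier answers. Here the guarantee should hold for all subsets of $B_t$ at once. This is true of deterministic oracles. It is also true of data-independent locality-sensitive hashing~\cite{IM} with $O(\log n)$ repetitions. With high probability, every near point of $B_t$ collides with the query in a repetition that has few far collisions, and passing to a subset adds no collisions.
\end{remark}

We use Hoeffding's inequality in the following form. For real numbers $y_i$ with $\sum_i y_i^2\le V$ and independent uniform signs $\sigma_i$,
\begin{equation}\label{eq:hoeffding}
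\Pr\Big[\Big|\sum_i\sigma_iy_i\Big|>\sqrt{2V\ell}\Big]\le2e^{-\ell}.
\end{equation}

\subsection{Weighted Sets}

An \emph{item} $p$ has an identifier, a location $x_p$ in the metric space, and a weight $w_p$ that is a power of two. We regard the points of $A$ as items of weight $1$. For an item $p$ and a set $P$ of items, put
\[
\phi_t(p)=w_p\dist(x_p,B_t)^z,\qquad \cost_t(P)=\sum_{p\in P}\phi_t(p).
\]
Sets of items are stored in persistent balanced search trees. An operation takes $O(\log n)$ time, and an old version can be read while the set keeps changing.

\section{Dynamic Algorithm}

We first prove the following result, whose bounds depend on the approximation factor of the oracle. Section~\ref{sec:large} removes this dependence for $z=1$ and derives Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:precise}
Let $z\in[1,2]$ and $\epsilon\in(0,1)$, and suppose that there is a $c$-approximate NN oracle with time $\tau\ge T$. For some $m=O(c^2\epsilon^{-2}\log n+\log^3n)$, a $c^z(1+\epsilon)$-approximation to $\CH^z(A,B)$ can be maintained, with high probability, with either of the following worst-case guarantees:
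\begin{enumerate}
\item[(a)] an update takes $O(\log^4n)$ oracle operations and $O(m(T+\log n)\log^3n)$ further time, and a query takes $O(1)$ time;
\item[(b)] an update takes $O((\tau+\log n)\log^4n)$ time, and a query takes $O(m\tau)$ time.
\end{enumerate}
\end{theorem}

\subsection{Algorithm description}

Let $L=\lceil\log_{5/4}n\rceil$ and $R=5L^3$. The algorithm takes a target size $m_0$ as a parameter. Let $m$ be the smallest multiple of $200R$ that is at least $2400R$ and at least $\min\{m_0,n\}$. Define
\[
k_{h+1}=\frac{m}{200R},\qquad k_j=\Big\lfloor\frac{4k_{j+1}}{3}\Big\rfloor\quad(1\le j\le h),\qquad N_j=200Rk_j,
\]
where the number of levels $h\ge0$ is the smallest for which $N_1\ge n$. In particular $N_{h+1}=m$, and $h=0$ if $m_0\ge n$. Since every $k_j$ is at least $12$,
\begin{equation}\label{eq:params}
\tfrac34k_j\le k_{j+1}\le\tfrac45k_j,\qquad h\le L,\qquad \sum_{j=1}^hN_j^{-1/2}\le m^{-1/2}\sum_{i\ge1}(4/5)^{i/2}\le9m^{-1/2}.
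\end{equation}
One instance of the oracle, the \emph{main instance}, always stores the current set $B$.

\subsubsection{Handling an Update}

\paragraph{Reducers.} A \emph{reducer} of level $j\in\{1,\dots,h\}$ turns a dynamic set of items $P_t$, its input, into a dynamic set $Q_t$, its output. Write $k=k_j$ and $N=N_j$. A reducer that starts at time $s$ runs the following procedure on the snapshot $P_s$. It does so in the background, during the time interval $[s,s+k]$.

\medskip
\noindent\textbf{Procedure} \textsc{Build}$(P_s)$
\begin{enumerate}
\item \emph{Link.} Scan $P_s$ in any order, keeping one temporary oracle instance for each weight. For an item $p$, query $x_p$ in the main instance and in the instance holding the earlier items of weight $w_p$. Then insert $p$ into the latter. The \emph{target} of $p$ is the closer of the two answers. If it is a point $b$ from the main instance, record it as the \emph{anchor} $(b,w_p)$, located at $b$. Set $\score(p)=w_p\dist(x_p,\text{target})^z$, or $\infty$ if both instances are empty.

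\item \emph{Select.} Call the $N/4$ items of largest score \emph{heavy} (all items, if there are fewer), and the others \emph{light}. Let $\theta$ be the largest score of a light item, or $0$ if there is none.

\item \emph{Couple.} Make each light item a child of its target. This defines a forest on the items and anchors. Visit the items in reverse scan order, and then the anchors. At a vertex $v$, split the children of $v$ that are not yet coupled into couples. If one child is left over, couple it with $v$.

\item \emph{Group.} Each couple of two items is a \emph{group}. Every other couple consists of an item and an anchor. Join these couples two at a time into groups, ignoring at most one of them. Every group thus has two items, its \emph{members}, and zero or two anchors.

\item \emph{Choose.} For each group $g$, pick a member $p$ by an independent fair coin. Create a new item $\hat g$, the \emph{survivor} of $g$, with location $x_p$ and weight $2w_p$.
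\end{enumerate}

A group is \emph{intact} until one of its members is deleted from $P$ or the point of one of its anchors is deleted from $B$. From then on it is \emph{broken}. The output $Q_t$ is obtained from $P_t$ by replacing the two members of each intact group by its survivor.

This definition also specifies how to handle an update. Changes to items outside the intact groups are copied to the output. When a group breaks, its survivor is deleted from the output and its remaining members are inserted. An item that has left the input or the output never returns to it.

The work of \textsc{Build} is spread evenly over the first $\lfloor k/2\rfloor$ updates after time $s$, while the changes to $P$ and $B$ are queued. The reducer then replays two queued updates for each new one. From time $s+k$ on it is up to date.

\paragraph{Schedule.} A reducer of level $j$ starts at every time $s$ divisible by $k_j$. It is \emph{active} during $[s+k_j,s+10k_j]$ and is discarded afterwards. During $[s+k_j,s+2k_j)$ it is the \emph{current} reducer of its level.

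The input of a level-$1$ reducer is $A$. For $j>1$, the input of a level-$j$ reducer is the output of its \emph{parent}, which is the level-$(j-1)$ reducer that is current at its start. By~\eqref{eq:params}, $2k_{j-1}+10k_j\le10k_{j-1}$. Hence the parent is active throughout the life of its child.

Within an update, levels are processed in increasing order. For initialization we regard $A$ and $B$ as empty at all times $t\le0$. Reducers started at such times have no groups, and only $O(L)$ of them are alive at time $0$.

An active level-$h$ reducer and its ancestors form a \emph{chain}
\[
A_t=P^{(0)}_t,\ P^{(1)}_t,\ \dots,\ P^{(h)}_t=S_t,
\]
where $P_t^{(j)}$ is the output at level $j$. We call $S_t$ its \emph{coreset}. If $h=0$, the coreset is $A_t$. Which reducers form a chain is determined by the schedule alone.

\subsubsection{Answering Queries}\label{sec:queries}

Both variants compute a number $Y$ such that, for the coreset $S_t$ of some chain,
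\begin{equation}\label{eq:Y}
\cost_t(S_t)\le Y\le c^z\cost_t(S_t).
\end{equation}
For Theorem~\ref{thm:precise} we set $\eta=\epsilon/3$ and $m_0=(1440c/\eta)^2\ell$, and return $Y/(c^z(1+\eta))$.

In variant (b), we take the coreset of the current level-$h$ reducer. We query the main instance once for each of its items and add up the weighted $z$-th powers of the distances. This clearly gives~\eqref{eq:Y}. In variant (a), $Y$ is maintained by a \emph{tracker}.

\paragraph{Trackers.} Let $k=k_{h+1}$. A tracker starts at every time $s$ divisible by $k$ and runs until time $s+2k$. It follows the coreset $S$ of the level-$h$ reducer that is current at time $s$, and supplies $Y$ during $[s+k,s+2k)$.

The tracker partitions $B$ into a set $Z$, stored in its own oracle instance, and a \emph{buffer} $F$. At time $s$ we have $Z=B_s$ and $F=\emptyset$. Each \emph{registered} item $p$ has a search tree containing the points $b\in F$ ordered by $\dist(x_p,b)$. It may also have a \emph{witness} in $F$. All the trees are updated whenever $F$ changes. The operations are as follows.
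\begin{enumerate}
\item \textsc{Fetch}$(p)$: if $Z\neq\emptyset$, query $x_p$, move the answer from $Z$ to $F$, and make it the witness of $p$.
\item \textbf{Registering $p$:} build the tree of $p$ and call \textsc{Fetch}$(p)$.
\item \textbf{Deletion of $p$ from $S$:} drop the tree of $p$. Its witness stays in $F$.
\item \textbf{Insertion of $b$ into $B$:} add $b$ to $F$.
\item \textbf{Deletion of $b$ from $B$:} remove $b$ from $Z$ or $F$. If it was the witness of a registered item $p$, call \textsc{Fetch}$(p)$.
\end{enumerate}
In each update, deletions are processed first and new items of $S$ are registered at once. The items of the snapshot $S_s$ are registered at a rate of $200R$ per update, skipping those already deleted. From time $s+k$ on, the tracker recomputes $Y=\sum_{p\in S_t}w_p\dist(x_p,F)^z$ from the trees after every update.

During the $k$ updates after time $s+2k$, the buffer is moved back into the oracle instance. In this period, insertions into $B$ go directly to the instance, and deletions are applied wherever the point is stored. At time $s+3k$ the instance stores all of $B$ and is passed to the tracker that starts then. Three instances therefore suffice for all the trackers.

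\subsection{Correctness Analysis}

The main goal of this section is the following lemma.

\begin{lemma}\label{lem:coreset}
Let $\eta\in(0,1)$ and $m_0\ge(1440c/\eta)^2\ell$. With high probability, for every time $t$, every chain at time $t$, and every $j\in\{0,\dots,h\}$,
\[
(1-\eta)\CH^z(A_t,B_t)\le\cost_t(P^{(j)}_t)\le(1+\eta)\CH^z(A_t,B_t).
\]
\end{lemma}

We begin with the deterministic properties of a reducer. Weights in the input of level $j$ lie in $\{2^0,\dots,2^{j-1}\}$, so there are at most $L$ different weights. It follows that at most $L\le N/4$ items have infinite score. These are all heavy, so every light item has a target.

In Step 3, a vertex is visited after its children and before its parent, so it is uncoupled when its visit begins. Hence the couples are disjoint. Moreover, every light item is coupled, at the latest when its parent is visited. Therefore
\begin{equation}\label{eq:groups}
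\text{the number of groups is at least }(|P_s|-N/4-1)/2.
\end{equation}

\begin{claim}\label{cl:recourse}
In any reducer, one update breaks at most $2L^2$ groups. In the input and in the output, it causes at most $2L^2$ deletions and at most $R$ insertions.
\end{claim}

\begin{proof}
Let $D_j$ and $I_j$ be the largest numbers of deletions and insertions that one update causes in an output of level $j$, with $D_0=I_0=1$. A point of $B$ gives rise to at most one anchor for each weight, so it appears in at most $L$ groups of a reducer. A deleted input item is either deleted from the output or breaks one group, whose survivor is then deleted. Thus both $D_j$ and the number of groups broken at level $j$ are at most $D_{j-1}+L$. By induction this is at most $1+jL\le2L^2$. A broken group releases at most two members, so $I_j\le I_{j-1}+4L^2$. This gives $I_j\le1+4L^3\le R$.
\end{proof}

\begin{claim}\label{cl:size}
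A reducer of level $j$ satisfies $|P_s|\le N_j$, and $|Q_t|\le N_{j+1}$ whenever it is active. In particular, every coreset has at most $m$ items.
\end{claim}

\begin{proof}
We use induction on $j$. The bound on $|P_s|$ follows from $N_1\ge n$ if $j=1$, and from the bound on the output of the parent otherwise.

The size of $Q_t$ is $|P_t|$ minus the number of intact groups. During the at most $10k$ updates after time $s$, at most $10kR=N/20$ items are inserted and at most $N/20$ groups break. By~\eqref{eq:groups},
\[
|Q_t|\le|P_s|-\frac{|P_s|-N/4-1}{2}+\frac N{10}\le\frac{5N}{8}+\frac12+\frac N{10}\le\frac{3N}4\le N_{j+1}.\qedhere
\]
\end{proof}

The next claim is the key step. The threshold $\theta$ is computed once, but it remains small compared with the cost, whatever the subsequent updates are.

\begin{claim}\label{cl:threshold}
If a reducer is active at time $t$, then $\theta\le5(2c)^z\cost_t(P_t)/N$.
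\end{claim}

\begin{proof}
We may assume that there is a light item. Then there are exactly $N/4$ heavy items, and each has score at least $\theta$.

For $p\in P_s\cap P_t$, let $b(p)$ be a nearest point of $B_t$ to $x_p$, and let $r_p=\dist(x_p,b(p))$. Suppose first that $b(p)\in B_s$. Then $b(p)$ belonged to $B$ throughout $[s,t]$, so it was in the main instance when $p$ was scanned. Hence
\[
\score(p)\le c^zw_pr_p^z=c^z\phi_t(p).
\]

Partition the remaining items of $P_s\cap P_t$ into classes according to the pair $(b(p),w_p)$. At most $10k$ points were inserted into $B$ after time $s$, so there are at most $10kL$ classes. Suppose that $p$ is not the first item of its class in scan order, and let $q$ be its predecessor in the class. Then $q$ was in the temporary instance queried for $p$, and $\dist(x_p,x_q)\le r_p+r_q$. Hence
\[
\score(p)\le c^zw_p(r_p+r_q)^z\le c^z2^{z-1}\big(\phi_t(p)+\phi_t(q)\big).
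\]

Call an item of $P_s$ \emph{exceptional} if it is not in $P_t$ or is the first item of a class. Every item is the predecessor of at most one other item. So the scores of the non-exceptional items sum to at most $(2c)^z\cost_t(P_t)$.

By Claim~\ref{cl:recourse}, the number of exceptional items is at most $10k(2L^2+L)\le10kR=N/20$. At least $N/4-N/20=N/5$ heavy items are therefore non-exceptional, and $N\theta/5\le(2c)^z\cost_t(P_t)$.
\end{proof}

\begin{claim}\label{cl:pair}
If a reducer is active at time $t$ and $p,q$ are the members of an intact group, then
\[
\big|\phi_t(p)^{1/z}-\phi_t(q)^{1/z}\big|\le2\theta^{1/z}.
\]
\end{claim}

\begin{proof}
A light item of weight $w$ is within distance $(\theta/w)^{1/z}$ of its target. If the group has no anchors, then $p$ and $q$ have the same weight $w$, and they are either siblings or parent and child. So $\dist(x_p,x_q)\le2(\theta/w)^{1/z}$. The claim follows because $\dist(\cdot,B_t)$ is $1$-Lipschitz.

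Otherwise each member is a light item coupled with its own target, which is an anchor. The points of both anchors lie in $B_t$, since the group is intact and $t\ge s+k$. Hence $\phi_t(p)$ and $\phi_t(q)$ both lie in $[0,\theta]$.
\end{proof}

We now bound the error introduced by one reducer.

\begin{claim}\label{cl:error}
Fix a reducer and a time $t$ at which it is active. Condition on the execution up to the beginning of its Step 5. Then $\mu=\cost_t(P_t)$ is determined, $\E[\cost_t(Q_t)]=\mu$, and with probability at least $1-2e^{-\ell}$,
\[
|\cost_t(Q_t)-\mu|\le80c\mu\sqrt{\ell/N}.
\]
If $z=1$, then also $|\cost_t(Q_t)-\mu|\le2\theta\sqrt{2N\ell}$ with probability at least $1-2e^{-\ell}$.
\end{claim}

\begin{proof}
All ancestors of the reducer finished \textsc{Build} by time $s$, and the update sequence is fixed. So the conditioning determines $P_t$, $\theta$, and the set of groups that are intact at time $t$.

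For an intact group $g$ with members $p,q$, let $y_g=\phi_t(p)-\phi_t(q)$. Its survivor has cost $2\phi_t(p)$ or $2\phi_t(q)$, each with probability $1/2$. Thus
\[
\cost_t(Q_t)-\mu=\sum_{g\text{ intact}}\sigma_gy_g
\]
for independent uniform signs $\sigma_g$. This proves the statement about the expectation. If $z=1$, then $|y_g|\le2\theta$ by Claim~\ref{cl:pair}. There are at most $N$ groups, so the last statement follows from~\eqref{eq:hoeffding}.

For general $z$, let $M_g=\max\{\phi_t(p),\phi_t(q)\}$. The mean value theorem and Claim~\ref{cl:pair} give $|y_g|\le2zM_g^{1-1/z}\theta^{1/z}$. Claim~\ref{cl:threshold} gives $\theta^{2/z}\le100c^2(\mu/N)^{2/z}$. Therefore
\[
y_g^2\le1600c^2\,\frac\mu N\Big(\frac\mu N\Big)^{2/z-1}M_g^{2-2/z}\le1600c^2\,\frac\mu N\Big(\frac\mu N+M_g\Big),
\]
because the exponents $2/z-1$ and $2-2/z$ are nonnegative and sum to $1$. The groups are disjoint, so $\sum_gM_g\le\mu$. Hence $\sum_gy_g^2\le3200c^2\mu^2/N$, and~\eqref{eq:hoeffding} completes the proof.
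\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coreset}]
There is nothing to prove if $h=0$. Otherwise $m\ge m_0$. By a union bound, the first error bound of Claim~\ref{cl:error} holds with high probability for all reducers and all times. Level $j$ of a chain then multiplies the cost by a factor in $[1-\delta_j,1+\delta_j]$, where $\delta_j=80c\sqrt{\ell/N_j}$. By~\eqref{eq:params},
\[
\sum_j\delta_j\le720c\sqrt{\ell/m}\le\eta/2.
\]
Every partial product of these factors lies in $[1-\eta/2,e^{\eta/2}]\subseteq[1-\eta,1+\eta]$.
\end{proof}

It remains to verify the trackers.

\begin{claim}\label{cl:tracker}
While a tracker runs, its registered items have distinct witnesses. During $[s+k,s+2k)$, its value $Y$ satisfies~\eqref{eq:Y}.
\end{claim}

\begin{proof}
A point becomes a witness only at the moment it leaves $Z$, and $Z$ only shrinks while the tracker runs. So the witnesses are distinct.

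Let $p$ be registered. If $Z\ne\emptyset$, then $p$ has a witness $b\in F$. When it was fetched, $b$ satisfied $\dist(x_p,b)\le c\dist(x_p,Z)$. This inequality persists as $Z$ shrinks. Whether the nearest point of $B_t$ to $x_p$ lies in $F$ or in $Z$, we obtain
\[
\dist(x_p,B_t)\le\dist(x_p,F)\le c\dist(x_p,B_t).
\]
Finally, $|S_s|\le m=200Rk$ by Claim~\ref{cl:size}. So from time $s+k$ on, the registered items are exactly those of $S_t$.
\end{proof}

Lemma~\ref{lem:coreset} and~\eqref{eq:Y} give $(1-\eta)\CH^z(A_t,B_t)\le Y\le c^z(1+\eta)\CH^z(A_t,B_t)$. For $\eta=\epsilon/3$ we have $(1+\eta)/(1-\eta)\le1+\epsilon$. The returned value is therefore a $c^z(1+\epsilon)$-approximation.

\subsection{Running time}

\begin{lemma}\label{lem:time}
The algorithm satisfies the time bounds of Theorem~\ref{thm:precise}, in terms of $m$, for every choice of $m_0$.
\end{lemma}

\begin{proof}
At level $j$, \textsc{Build} makes $O(N_j)$ oracle operations and takes $O(N_j(T+\log n))$ further time. This work is spread over $\lfloor k_j/2\rfloor$ updates, and $N_j/k_j=200R$. By Claim~\ref{cl:recourse}, processing or replaying one update takes $O(R)$ dictionary operations. At most $11$ reducers of each level are alive at any time. All reducers together thus need $O(LR)=O(\log^4n)$ oracle operations and $O((T+\log n)\log^4n)$ further time per update. A query in variant (b) makes at most $m$ oracle calls. This proves (b).

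A tracker registers at most $m+2kR$ items during its life, and each registration adds at most one point to $F$. By Claim~\ref{cl:tracker}, an update to $B$ triggers at most one \textsc{Fetch}, and it too adds at most one point to $F$. Hence $|F|\le m+2kR+2k\le2m$. At most $m$ items are registered at any time.

Each tracker operation therefore takes $O(1)$ oracle operations and $O(m(T+\log n))$ further time, and there are $O(R)$ of them per update. Recomputing $Y$ takes $O(m\log n)$ time. Emptying the buffer takes $2m/k=400R$ oracle insertions per update. Only three trackers are running or being emptied at once, which proves (a).
\end{proof}

This completes the proof of Theorem~\ref{thm:precise}.

\subsection{Removing the Dependence on the Approximation Factor}\label{sec:large}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z=1$ and $c=1+\alpha/4$. If $\alpha<8$, then $c<3$. Theorem~\ref{thm:precise} gives the result in this case, since $c(1+\epsilon)\le1+\alpha+\epsilon$.

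If $\alpha\ge8$, then $3c\le1+\alpha$, so a $3c$-approximation suffices. Run the algorithm with $m_0=2\cdot180^2\ell$, which does not depend on $c$. Fix a time $t$ and write $\mu=\CH(A_t,B_t)$. Let $\theta_1,\dots,\theta_h$ be the thresholds in the chain used for $Y$, and compute
\[
\Delta=\sum_{j=1}^h2\theta_j\sqrt{2N_j\ell}.
\]
By the last statement of Claim~\ref{cl:error} and by~\eqref{eq:Y}, we have $Y+\Delta\ge\mu$ with high probability.

Claim~\ref{cl:error} also gives $\E[\cost_t(P_t^{(j)})]=\mu$ for all $j$. Hence $\E[Y]\le c\mu$, and $\E[\theta_j]\le10c\mu/N_j$ by Claim~\ref{cl:threshold}. If $h=0$ then $\Delta=0$. Otherwise $m\ge m_0$, and~\eqref{eq:params} yields
\[
\E[\Delta]\le180c\mu\sqrt{2\ell/m}\le c\mu.
\]
By Markov's inequality, $Y+\Delta\le3c\mu$ with probability at least $1/3$.

Now run $O(\log n)$ independent copies. With high probability, the smallest of their values $Y+\Delta$ lies in $[\mu,3c\mu]$ at all times. We return this value divided by $3c$. Since $m=O(\log^3n)$, the time bounds follow from Lemma~\ref{lem:time}.
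\end{proof}

\appendix

\section{A Matching Lower Bound for Black-Box Reductions}\label{app:lower}

A \emph{black-box} algorithm learns about the metric only through two kinds of probes on the points seen so far. It can evaluate a distance at cost $T$. It can also ask for the exact nearest neighbor of a point in any set at cost $\tau$, with ties broken by insertion order. All other work is free. The following bound concerns general metrics, and makes no claim about any particular normed space.

\begin{lemma}
Let $\epsilon\le1/16$, $n\ge25\epsilon^{-2}$ and $T\le\tau\le nT$. Suppose that after each update, a black-box algorithm reports a $(1+\epsilon)$-approximation to $\CH(A,B)$ with probability at least $0.9$. Then its expected amortized cost per update is $\Omega(\tau+T\epsilon^{-2})$.
\end{lemma}

\begin{proof}
We give one input distribution for each term. All distances between distinct points are $1$ or $2$, so the triangle inequality holds. They are $2$ unless stated otherwise. Both inputs consist of $n$ insertions followed by $n$ independent rounds. Each round inserts a new point and then deletes it, so it suffices to bound the expected cost of a round.

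\emph{The term $\tau$.} First insert $n$ points into $B$. Each round inserts a point $a$ into $A$. With probability $1/2$, it is at distance $1$ from one uniformly random point of $B$. The estimate must reveal whether this happened.

Call a round \emph{cheap} if the estimate is reported after no nearest neighbor probe and fewer than $n/4$ distance evaluations. Suppose that, when $a$ has no close point, the round is cheap with probability at least $1/2$. Then with probability at least $0.4$ it is cheap and reports a value greater than $1$. When $a$ has a close point, the same execution occurs with at least $3/4$ of that probability. The error probability is then at least $0.3$, a contradiction. So the expected cost is $\Omega(\min\{\tau,nT\})=\Omega(\tau)$.

\emph{The term $T\epsilon^{-2}$.} First insert $n$ points into $A$. Each round draws a uniform sign $\xi$ and inserts a point $b$ into $B$. Independently for each $a\in A$, set $\dist(a,b)=1$ with probability $1/2+4\xi\epsilon$. By Chebyshev's inequality, $\CH(A,B)$ is within $\epsilon n$ of $n(3/2-4\xi\epsilon)$ with probability at least $0.99$. A correct estimate is within $2\epsilon n$ of $\CH(A,B)$. So the estimate determines $\xi$ with probability at least $0.89$.

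Regard the distances $\dist(a,b)$ as coins that are revealed on demand. A distance evaluation reveals at most one coin, and so does a nearest neighbor probe from a point other than $b$. A probe from $b$ is answered by scanning the given set in insertion order until a distance of $1$ appears. It reveals at most $4$ new coins in expectation.

Each revealed coin contributes $O(\epsilon^2)$ to the Kullback--Leibler divergence between the transcripts for $\xi=1$ and $\xi=-1$. By Pinsker's inequality, determining $\xi$ requires $\Omega(\epsilon^{-2})$ coins in expectation. It therefore requires $\Omega(\epsilon^{-2})$ probes, each of cost at least $T$.
\end{proof}

\section{Adaptive Adversaries}\label{app:adaptive}

We now allow each of the $\mathrm{poly}(n)$ operations to depend on all earlier answers. The adversary does not see the memory or the timing of the algorithm. The idea is to use the reducers only for importance sampling, with an estimator whose distribution does not depend on them.

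\begin{theorem}
In the setting of Theorem~\ref{thm:main}, suppose that the oracle is deterministic. Then a $(1+\alpha+\epsilon)$-approximation to $\CH(A,B)$ can be maintained against an adaptive adversary, with high probability, with worst-case update time $\Ot(\tau)$ and query time $\Ot(\tau\epsilon^{-2}\max\{1,\alpha^2\})$.
\end{theorem}

\begin{proof}
Let $z=1$ and $c=1+\alpha/4$. Maintain the reducers with the value of $m_0$ that Lemma~\ref{lem:coreset} requires for $\eta=1/2$, so that $m=\Ot(c^2)$. Consider a query at time $t$ and the chain of the current level-$h$ reducer, with thresholds $\theta_1,\dots,\theta_h$. Write $\mu=\CH(A_t,B_t)$. Let $\nu(x)$ be the distance from $x$ to the answer of the main instance, and let $V=\sum_{a\in A_t}\nu(a)$. Then $V\in[\mu,c\mu]$, and $V$ is a function of the updates alone.

\emph{Upper bounds on the distances.} Make the members of each intact group of the chain the children of its survivor. This gives a binary forest with roots $S_t$ and leaves $A_t$. Define $u(p)=w_p\nu(x_p)$ for a root $p$, and
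\[
u(p)=u(\hat g)/2+2\theta_j\qquad\text{for a member $p$ of an intact group $g$ of level $j$.}
\]
Claim~\ref{cl:pair} gives $\phi_t(p)\le\phi_t(\hat g)/2+2\theta_j$. By induction from the roots, $u(p)\ge\phi_t(p)$ for all $p$. In particular, $\nu(a)\le c\,u(a)$ for all $a\in A_t$.

Let $\gamma_j\le N_j/2$ be the number of intact groups at level $j$. By Claim~\ref{cl:threshold},
\begin{equation}\label{eq:U}
U:=\sum_{a\in A_t}u(a)=\sum_{p\in S_t}u(p)+\sum_{j=1}^h4\theta_j\gamma_j\le c\cost_t(S_t)+20c\sum_{j=1}^h\cost_t(P_t^{(j-1)}).
\end{equation}
Every item of the chain is located at a point of $A_t$. So $\mu=0$ implies $U=0$, and the converse holds because $U\ge\mu$. We compute $U$ with at most $m$ oracle queries, and return $0$ if $U=0$.

\emph{Sampling.} Put mass $u(p)$ on each root $p$, and an additional mass $4\theta_j$ on the survivor of each intact group of level $j$. Choose an item with probability proportional to its mass, and descend through uniformly random children to a leaf. By the recurrence for $u$, the walk ends at $a$ with probability $u(a)/U$. We compute $u(a)$ by walking up from $a$ to its root. Both walks take $O(\log^2n)$ time.

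\emph{The estimator.} We apply Huber's Gamma estimator~\cite{Huber}. In each trial, advance a clock by an independent exponential variable of rate $cU$, sample $a$, and accept it with probability $\nu(a)/(c\,u(a))$. Stop at the $r$-th acceptance, where $r=\Theta(\epsilon^{-2}\log n)$, and let $\Gamma$ be the clock value.

A trial accepts with probability $V/(cU)$, so the acceptances form a Poisson process of rate $V$. Thus $V\Gamma$ is distributed as a sum of $r$ independent exponential variables of rate $1$. By a Chernoff bound, $V\Gamma/r\in[1-\epsilon/3,1+\epsilon/3]$ with high probability. We return $(1-\epsilon/3)r/(c\Gamma)$. This is a $c(1+\epsilon)$-approximation to $\mu$, and $c(1+\epsilon)\le1+\alpha+\epsilon$.

\emph{Adaptivity and time.} First run the queries with no limit on the number of trials, and imagine that all coins of the reducers are drawn in advance. Condition on these coins and on the interaction so far. The distribution of the next answer depends only on $V$, and hence only on the updates. By induction, the entire interaction is independent of the coins of the reducers.

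We may therefore condition on the update sequence and apply Lemma~\ref{lem:coreset}. Together with~\eqref{eq:U}, it shows that with high probability $U\le42cL\mu$ at every query. Whenever this bound holds, a trial accepts with probability at least $1/(42c^2L)$. Then $O(rc^2L)$ trials suffice with high probability. Stopping each query after this many trials changes the execution only with polynomially small probability. It also makes the query time $\Ot(\tau c^2\epsilon^{-2})$ in the worst case. The update time is that of Theorem~\ref{thm:precise}(b).
\end{proof}

\end{document}
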